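# A Minimax Optimal Regularization Functional for Removing Salt-and-Pepper Noise from Cartoon Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-phase method locates the pixels corrupted by salt-and-pepper noise and then restores them by minimizing an edge-preserving functional. We determine how accurate such a restoration can be. The images are $N$-by-$N$ point samples, taken at a random sub-pixel offset, of a periodic piecewise $C^2$ function with piecewise $C^2$ edges. The noisy pixels are assumed to be detected exactly. With the usual four neighbors, the worst minimizer can have mean square error of order $N^{-1}$, whatever the potential function. We consider instead the potential $|t|$ on a window of radius $R$, with weights decreasing at least as fast as a power $-s<-3$ of the distance. At every fixed noise level $0<r<1$, its worst-case mean square error has the exact order $(NR)^{-1}+N^{-4/3}$. No method has worst-case error of smaller order than $N^{-4/3}$. Hence this convex first-order functional is minimax optimal, without logarithmic factors, once $R\ge N^{1/3}$. For a particular Gaussian weight and $R\ge\sqrt N$, the dependence on the noise level is also optimal for $1/2\le r\le 1-N^{-1/6}$.

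**Keywords:** Impulse Noise, Total Variation, Inpainting, Minimax Rate.

**AMS subject classification:** 68U10, 62G05, 65K10.

## 1 Introduction

Impulse noise destroys some pixels of an image and leaves the others intact. In the salt-and-pepper model, a destroyed pixel takes one of the two extreme gray levels. It is therefore easy to locate, and the real task is to fill it in. The difficulty lies at the edges, where a pixel assigned to the wrong side carries an error as large as the jump.

Median-type filters [15] fill in a pixel from the values around it. Chan, Ho and Nikolova [10] kept such a filter only as a detector, and restored the detected pixels by the variational method of [19]. The data-fitting term was later dropped [11]. Cai, Chan and Di Fiore [5] studied the resulting functional and gave globally convergent algorithms for it. The premise of this two-phase method is that a variational second phase recovers edges better than a filter does. This is supported by experiments at noise levels up to 90%, but these papers do not bound the restoration error. For additive noise, a similar belief about median filters was tested by Arias-Castro and Donoho [1], who found that it can fail.

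Error bounds for randomly missing pixels were obtained in [7] for frame-based methods and in [6] for four-neighbor total variation. For $N$-by-$N$ images of total variation $O(N)$ and a fixed noise level, the bound of [6] on the mean square error is $O(N^{-1/2}\log^{3/2}N)$. Quadratic interpolation on graphs is treated in [8]. These analyses do not use the smoothness of the edges.

Smooth edges allow much better accuracy. From $N^2$ random points, a set with $C^2$ boundary can be estimated with error of order $N^{-4/3}$ [17, 18], a rate that goes back to [20] for convex sets. The estimators used there fit curves explicitly. Related gains in image processing come from directional dictionaries, such as wedgelets [13] and shearlets [16].

In this paper we show that the functional of [5] reaches this rate if one takes the potential $|t|$ and enlarges the neighborhood. We work with point samples of cartoon images at a random sub-pixel offset, with exact noise detection and periodic boundary conditions. At a fixed noise level, the worst-case mean square errors are as follows. When the minimizer is not unique, the worst one is counted.

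| Second phase | Order of the error |
|---|---|
| Fixed window, any potential | at least $N^{-1}$ |
| Any window, fixed convex $C^1$ potential | at least $N^{-1}$ |
| Window of radius $R$, potential $\lvert t\rvert$ | exactly $(NR)^{-1}+N^{-4/3}$ |
| Any method | at least $N^{-4/3}$ |

The weights in the window are assumed to satisfy the decay condition (2) below. For a binary cartoon and $R\ge N^{1/3}$, order $N$ edge pixels are destroyed, but a binary minimizer gets only $O(N^{2/3})$ pixels wrong on average. This holds at 90% noise, as at any other fixed level. To our knowledge, no convex first-order functional was known to attain this rate for missing pixels.

Larger neighborhoods were used by Boykov and Kolmogorov [3] to approximate Euclidean length. The decomposition into level sets, and minimization by graph cuts, are classical [9, 12, 14]. From the theory of nonlocal minimal surfaces [4] we borrow the ideas of a density estimate and of touching a level set by a disc. The new point is to carry out the touching argument on the lattice, with random constraints, at distances of order $N^{-1/3}$ pixels from the edge.

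The paper is organized as follows. Section 2 describes the model and the limitations of fixed windows and smooth potentials. Section 3 proves a local maximum principle for the new functional. Section 4 derives the error bounds, and Section 5 shows that they are optimal. Section 6 contains concluding remarks.

## 2 The Two-Phase Method

Let $\mathcal A=(\mathbb Z/N\mathbb Z)^2$ be the set of pixels. We identify images and sets of pixels with their periodic extensions to $\mathbb Z^2$. The true image $\mathbf x$ has values in $[0,1]\subset(s_{\min},s_{\max})$. In the observed image $\mathbf y$, each pixel is replaced by $s_{\min}$ or $s_{\max}$ with probability $r\in(0,1)$, independently of the other pixels and of $\mathbf x$. We put $q=1-r$. The set $\mathcal N$ of noisy pixels can be read off from $\mathbf y$, and the other pixels are called *clean*.

Let $1\le R\le N/10$ and $\mathcal V=\{e\in\mathbb Z^2:0<|e|\le R\}$. The second phase sets $u_p=y_p$ at the clean pixels and minimizes

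$$
\mathcal F(\mathbf u)=\sum_{p\in\mathcal N}\Big[\sum_{\substack{e\in\mathcal V\\ p+e\notin\mathcal N}}2\,\omega(|e|)\,\varphi(u_p-y_{p+e})+\sum_{\substack{e\in\mathcal V\\ p+e\in\mathcal N}}\omega(|e|)\,\varphi(u_p-u_{p+e})\Big]\tag{1}
$$

over $[0,1]^{\mathcal N}$. The potential $\varphi$ is even, continuous and strictly increasing in $|t|$. The weight $\omega$ is positive on $[1,R]$, vanishes beyond $R$, and satisfies

$$
t^s\omega(t)\ \text{ is nonincreasing, for some fixed } s>3.\tag{2}
$$

An example is $\omega(t)=t^{-4}$ on $[1,R]$. The functional of [5] is the case $R=1$.

**Definition 1** *Let $A\ge1$. A $\mathbb Z^2$-periodic function $f:\mathbb R^2\to[0,1]$ belongs to the cartoon class $\mathcal C(A)$ if there is a nonempty periodic edge set $\Gamma$ with the following properties.*

*(a) Per period, $\Gamma$ consists of at most $A$ compact $C^2$ arcs, whose lengths and curvatures are at most $A$. Their endpoints form the set $\mathcal J$ of junctions.*

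*(b) At each $\xi\in\Gamma\setminus\mathcal J$, both open discs of radius $\operatorname{dist}(\xi,\mathcal J)/A$ tangent to the arc miss $\Gamma$.*

*(c) Off $\Gamma$, the function $f$ is $C^2$, with $|\nabla f|\le A$ and $\|\nabla^2f\|\le A$.*

Corners and junctions with nonzero angles are allowed. The true image is

$$
x_p=f\big((p+\theta)/N\big),\tag{3}
$$

where $\theta$ is uniform in $[0,1)^2$ and independent of the noise. Some such assumption is needed. If an edge runs exactly along a row of pixels, an arbitrarily small perturbation gives that row any binary pattern, and no method can recover it.

We measure the error by

$$
\mathcal E(f)=\mathbb E\max_{\mathbf u}\sum_{p\in\mathcal A}|u_p-x_p|^2,\tag{4}
$$

where the maximum is over all minimizers of $\mathcal F$. The mean square error is $\mathcal E(f)/N^2$. Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line.

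For lower bounds we use the unit vector $\nu_*=(\sqrt2,-1)/\sqrt3$. Since $|2i^2-j^2|\ge1$ for integers $(i,j)\ne0$, we have

$$
|e\cdot\nu_*|\ge\frac1{3|e|},\qquad e\in\mathbb Z^2\setminus\{0\}.\tag{5}
$$

Let $f_*$ be the indicator of a fixed smooth convex domain inside the unit square whose boundary contains a segment with normal $\nu_*$. Let $\Sigma$ be the middle third of that segment.

**Proposition 1** *Fix $r\in(0,1)$.*

*(a) For every potential and every fixed $R$, we have $\mathcal E(f_*)\ge cN$ with $c=c(r,R)$.*

*(b) If $\varphi$ is convex and $C^1$, then $\mathcal E(f_*)\ge cN$ for all $R$, with $c=c(r,s,\varphi)$.*

*(c) If $\varphi(t)=|t|$ and $R\le N^{1/3}$, then $\mathcal E(f_*)\ge crN/R$ with an absolute constant $c$.*

**Proof:** Let $R\le N^{1/3}$, and call $p$ *critical* if $p+\theta$ is within $1/(18R)$ of $N\Sigma$. The expected number of critical pixels is at least $cN/R$. By (5), they are at least $3R$ apart, and each satisfies $x_{p+e}+x_{p-e}=1$ for all $e\in\mathcal V$.

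For (a), a critical pixel is noisy and has only clean neighbors with probability $rq^{|\mathcal V|}$. In that case $u_p$ enters (1) only through a multiple of $\varphi(u_p)+\varphi(1-u_p)$. By symmetry, some minimizer has error at least $1/2$ at all these pixels.

For (c), take a binary minimizer, which exists by the coarea formula. Let $p$ be a noisy critical pixel. If $\mathbf u=\mathbf x$ on $p+\mathcal V$, then $\mathcal F$ does not depend on $u_p\in[0,1]$, and we set $u_p=1-x_p$. The resulting minimizer has a wrong pixel within distance $R$ of each noisy critical pixel, and these wrong pixels are distinct.

For (b), every noisy pixel satisfies $\sum_e\omega(|e|)\varphi'(u_p-u_{p+e})\le0$. This follows from minimality if $u_p>0$, and is trivial if $u_p=0$. Suppose also that $x_p=1$ and that $\mathbf x$ vanishes at one of the four nearest neighbors of $p$. Then the same sum for $\mathbf x$ is at least $\omega(1)\varphi'(1)>0$.

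For each $\epsilon>0$ we have $|\varphi'(a)-\varphi'(b)|\le\epsilon+C_\epsilon(a-b)^2$ on $[-1,1]$. Also $\sum_e\omega(|e|)\le C\omega(1)$. Subtracting the two sums and taking $\epsilon$ small gives

$$
c\,\omega(1)\le\sum_e\omega(|e|)\big[(u_p-x_p)^2+(u_{p+e}-x_{p+e})^2\big].
$$

The expected number of such $p$ is at least $cN$, and summing over them proves (b). $\square$

For strictly convex potentials, such as $\sqrt{\alpha+t^2}$, the minimizer is unique, so the maximum in (4) plays no role. Proposition 1 suggests combining a growing window with a potential that is not smooth at the origin.

## 3 Properties of the New Functional

From now on $\varphi(t)=|t|$. Up to an additive constant, $\mathcal F(\mathbf u)$ equals

$$
\mathrm{TV}(\mathbf u)=\sum_{p\in\mathcal A}\sum_{e\in\mathcal V}\omega(|e|)\,|u_p-u_{p+e}|.
$$

For $U\subset\mathcal A$ put $P(U)=\frac12\mathrm{TV}(\mathbf 1_U)$. If $I$ is disjoint from $U$, then

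$$
P(U\cup I)-P(U)=\sum_{p\in I}\sum_{e\in\mathcal V}\omega(|e|)\big[\mathbf 1_{p+e\notin U\cup I}-\mathbf 1_{p+e\in U}\big].\tag{6}
$$

We will group the terms into pairs $\pm e$. A pair contributes at most zero if one of the pixels $p\pm e$ lies in $U$.

In this section, $D$ is an open disc with center $o$ and radius $\rho\le N/10$. The *depth* of a pixel $p\in D$ is $z(p)=\rho-|p-o|$.

A set $U$ is *stable in $D$* if it contains all clean pixels of $D$ and $P(U\cup I)\ge P(U)$ for every set $I$ of pixels of $D$. A pixel is *held by $D$* if it belongs to every set that is stable in $D$. This event depends only on the noise. A pixel held by a disc inside $D$ is also held by $D$.

**Lemma 1** *If $p$ is held by $D$, then every minimizer satisfies $\min_D\mathbf x\le u_p\le\max_D\mathbf x$.*

**Proof:** The set $U=\{\mathbf u\ge\min_D\mathbf x\}$ contains the clean pixels of $D$. Let $I\subset D\setminus U$. For small $\epsilon>0$, the image $\mathbf u+\epsilon\mathbf 1_I$ is admissible, and

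$$
\mathrm{TV}(\mathbf u+\epsilon\mathbf 1_I)\le \mathrm{TV}(\mathbf u-\epsilon\mathbf 1_U)+2\epsilon P(U\cup I)=\mathrm{TV}(\mathbf u)+2\epsilon\big[P(U\cup I)-P(U)\big].
$$

Hence $U$ is stable in $D$, and so $p\in U$. The upper bound follows by considering $1-\mathbf u$. $\square$

We first show that deep pixels are held with high probability.

**Lemma 2** *There is $z_*=z_*(s)$ such that, for $z\ge z_*$, a pixel of depth at least $z$ fails to be held with probability at most $(z+1)^2r^{\sqrt z}$.*

**Proof:** Let $Q_a$ be the square of pixels within sup-distance $a$ of the pixel $p$. Then $Q_{z/2}\subset D$. Put $J=\lceil\sqrt z\rceil$. Except with the stated probability, no row of $Q_{z/2}$ contains $J$ consecutive noisy pixels. Assume this, let $U$ be stable, and put $I_a=Q_a\setminus U$ for integers $J\le a\le z/2$.

Each maximal horizontal run of $I_a$ has fewer than $J$ pixels, so it has a neighbor in $U$. By (6),

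$$
\omega(1)\frac{|I_a|}{J}\le\sum_{p'\in I_a}\ \sum_{e:\,p'+e\notin Q_a}\omega(|e|).
$$

Sum over $a=b,\dots,b+K-1$. Each pair $(p',e)$ occurs at most $|e|$ times, and (2) gives $\sum_e|e|\,\omega(|e|)\le C\omega(1)$. Thus $K|I_b|\le CJ|I_{b+K}|$.

With $K=\lceil2CJ\rceil$, we get $|I_{b+K}|\ge2|I_b|$. If $p\notin U$, it follows that $2^k\le(z+1)^2$ whenever $J+kK\le z/2$. This is impossible for large $z$. $\square$

### 3.1 Contact Points

Given orthogonal unit vectors $\tau,\nu$, let

$$
M(a,b)=\{v:|v\cdot\tau|\le a,\ |v\cdot\nu|\le b\},\qquad n(a,b)=|M(a,b)\cap\mathbb Z^2|.
$$

The following is Blichfeldt's counting argument [2].

**Lemma 3** *We have $n(a,b)\ge ab$. Any translate of $M(a',b')$ contains at most $\lceil2a'/a\rceil\lceil2b'/b\rceil\,n(a,b)$ lattice points.*

**Proof:** Differences of points in a translate of $M(a/2,b/2)$ lie in $M(a,b)$. Hence each such translate contains at most $n(a,b)$ lattice points. On average it contains $ab$, which gives the first claim. The second follows by covering. $\square$

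Fix a pixel $p_0\in D$, and let $o'$ be the midpoint of $o$ and $p_0$. Define

$$
\mathcal K(p_0)=\{p\in\mathbb Z^2:\ |p-o'|\le|p_0-o'|,\ z(p)\le\rho/4\}.
$$

Every $p\in\mathcal K(p_0)$ satisfies $z(p)\ge z(p_0)$ and

$$
\rho/4\le\rho/2-z(p)\le|p-o'|\le\rho/2.\tag{7}
$$

At such a pixel we always use the normal $\nu=(p-o')/|p-o'|$. We write $z=z(p)$ and $m_p=n(\sqrt{\rho z},z)$. We call $p$ a *contact point* of $U$ if

$$
p\notin U,\qquad p+v\in U\ \text{ for all } v\in\mathbb Z^2 \text{ with } v\cdot\nu<-2|v|^2/\rho.\tag{8}
$$

**Lemma 4** *(a) If $U$ contains all pixels of depth greater than $\rho/4$ and $p_0\notin U$, then $U$ has a contact point in $\mathcal K(p_0)$.*

*(b) If $p\in\mathcal K(p_0)$, $|v|\le\sqrt{\rho z}/4$ and $v\cdot\nu\le z/4$, then $p+v\in D$.*

*(c) If $p\in\mathcal K(p_0)$, then at most $Cm_p$ pixels of $\mathcal K(p_0)$ have depth at most $2z$.*

**Proof:** For (a), let $p$ be a pixel outside $U$ nearest to $o'$. Then $p\in\mathcal K(p_0)$. The condition on $v$ in (8) describes an open disc of radius $\rho/4$ with outer normal $\nu$ at $p$. By (7), it lies in the open disc about $o'$ through $p$, all of whose pixels are in $U$.

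For (b), put $\varrho=|p-o'|$ and $\varrho'=|o'-o|\le\rho/2$. Let $\vartheta$ be the angle between $o'-o$ and $\nu$. Then

$$
(\rho-z)^2=\varrho^2+\varrho'^2+2\varrho\varrho'\cos\vartheta.
$$

The left side exceeds $\rho^2/2$, so $\cos\vartheta>0$ and $0\le(p-o)\cdot\nu\le\rho$. The identity also gives $\varrho\varrho'(1-\cos\vartheta)\le\rho z$. Hence $((p-o)\cdot\tau)^2=\varrho'^2\sin^2\vartheta\le4\rho z$, and

$$
|p+v-o|^2\le(\rho-z)^2+\rho z\big(\tfrac12+1+\tfrac1{16}\big)<\rho^2.
$$

For (c), let $p'$ be such a pixel. It lies in the disc with diameter $[o,p_0]$, so $|p'-p_0|^2\le|p_0-o|^2-|p'-o|^2\le4\rho z$. Therefore $v=p'-p$ satisfies $|v|\le4\sqrt{\rho z}$. By (7),

$$
\big|2\varrho\,v\cdot\nu+|v|^2\big|=\big||p'-o'|^2-|p-o'|^2\big|\le2\rho z,
$$

whence $|v\cdot\nu|\le36z$. Now apply Lemma 3. $\square$

### 3.2 General Weights

In this subsection, constants depend only on $r$ and $s$. We show that at a contact point one can usually decrease $P$. If no short lattice vector is nearly tangent, we add a single pixel. Otherwise we add a segment in the direction of that vector.

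**Lemma 5** *There is $\lambda_*$ with the following property. Let $\rho=L^3$ with $L\le R$. Let $p\in\mathcal K(p_0)$ have depth $z\le L^{1/10}$, and suppose that $\lambda:=zL\ge\lambda_*$. Then the probability that $p$ is a contact point of some set stable in $D$ is at most $C\exp(-c\lambda^{1/3})/m_p$.*

**Proof:** Put $\ell=L\lambda^{-1/3}$ and $\ell'=L\lambda^{-2/3}$. Since $\lambda\le L^{11/10}$ and $\sqrt{\rho z}=L\sqrt\lambda$, for large $\lambda_*$ we have

$$
\max(1,z)\le\ell'\le\ell\le\min\big(R,\sqrt{\rho z}/4\big).
$$

Call a nonzero lattice vector $e$ *flat* if $|e\cdot\nu|\le2|e|^2/\rho$. Suppose that $U$ is stable and satisfies (8). The two cases below do not depend on the noise.

*Case 1: no flat vector has length at most $\ell$.* Let $n=n(\ell'/2,z/4)$, so that $n\ge\lambda^{1/3}/8$. The nonzero lattice points of $M(\ell'/2,z/4)$ have length at most $\ell'$, so they are not flat. Exactly $(n-1)/2$ of them have $e\cdot\nu>0$. For these, $p-e\in U$ by (8), and $p+e\in D$ by Lemma 4(b). Let $X$ be the number of them for which $p+e$ is clean.

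Apply (6) with $I=\{p\}$. Each vector counted by $X$ gives a pair that contributes at most $-2\omega(\ell')$. Only flat pairs can contribute positively. Thus

$$
2X\,\omega(\ell')\le\sum_{e\text{ flat}}\omega(|e|).
$$

Let $t=2^k\ell$ with $k\ge0$. The flat vectors with $t<|e|\le2t$ lie in $M(2t,8t^2/\rho)$. By Lemma 3 and $\rho z\ge\ell^2$, there are at most $C8^k(\ell/\ell')n$ of them. By (2), each has weight at most $2^{-ks}(\ell'/\ell)^s\omega(\ell')$. Since $s>3$, summing over $k$ gives

$$
X\le C(\ell'/\ell)^{s-1}n\le C\lambda^{-2/3}n.
$$

But $X$ is binomial with mean $q(n-1)/2$. For large $\lambda_*$, Chernoff's inequality shows that the last bound holds with probability at most $e^{-cn}$. Finally, Lemma 3 gives $m_p\le C\lambda^{7/6}n\le Cn^5$, and the claim follows in this case.

*Case 2: some flat vector has length at most $\ell$.* Let $e_0$ be the primitive lattice vector in its direction, and put $g=|e_0|$. Then $g\le\ell$ and $|e_0\cdot\nu|\le2g\ell/\rho$. Set

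$$
T=\tfrac18\sqrt{\rho/g},\qquad j=\Big\lfloor\min\big(T,\tfrac18\sqrt{\rho z}\big)/g\Big\rfloor.
$$

We have $T\ge\ell\sqrt\lambda/8\ge\ell$ and $j\ge c\sqrt\lambda$. By Lemma 4(b), the pixels $p+ie_0$ with $|i|\le j$ lie in $D$. With probability at least $1-2r^j$, they include a clean pixel on each side of $p$. We show that $U$ cannot exist on this event.

Let $I$ be the maximal run of consecutive pixels $p+ie_0$ outside $U$ that contains $p$. It lies in $D$, within distance $T$ of $p$, and $|I|\le2T/g$. In (6), the vectors $\pm e_0$ contribute $-2\omega(g)$ in total. For $i\ge2$, the vectors $\pm ie_0$ contribute at most $2i\,\omega(ig)\le2i^{-2}\omega(g)$. Hence all the vectors parallel to $e_0$ together contribute at most $-0.7\,\omega(g)$.

Now let $e$ be not parallel to $e_0$, and suppose that the pair $\pm e$ contributes positively at $p+v\in I$. Then neither of the pixels $p+v\pm e$ is in $U$. Put $t=\max(T,|e|)$. From (8) and $|v\cdot\nu|\le2T^2/\rho$, we get $|e\cdot\nu|\le10t^2/\rho$. Therefore

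$$
1\le|\det(e_0,e)|\le g\,|e\cdot\nu|+|e|\,|e_0\cdot\nu|\le\frac{12gt^2}{\rho}\le\frac{t^2}{5T^2}.
$$

In particular $|e|>T$. If $2^kT<|e|\le2^{k+1}T$, the determinant has at most $2\cdot4^k$ possible values, and each value allows at most $C2^kT/g$ vectors. By (2), the positive contributions of these vectors add up to at most

$$
|I|\sum_{k\ge0}C8^k\,\frac Tg\Big(\frac g{2^kT}\Big)^s\omega(g)\le C\,\frac gT\,\omega(g)\le C\lambda^{-1/2}\omega(g).
$$

For large $\lambda_*$ we obtain $P(U\cup I)<P(U)$, a contradiction. So the probability in question is at most $2r^j$.

It remains to bound $m_p$. A lattice point $v\in M(\sqrt{\rho z},z)$ satisfies $|\det(e_0,v)|\le5gz$, and each value of the determinant allows at most $C\sqrt{\rho z}/g$ points. Since $gz\le\lambda$,

$$
m_p\le C(1+gz)\sqrt{\rho z}/g\le C(1+gz)^{3/2}j\le Cj^4.
$$

The claim follows because $j\ge c\sqrt\lambda$. $\square$

**Proposition 2** *Let $1\le\rho\le N/10$ and $L=\min(R,\rho^{1/3})$. A pixel $p_0$ of depth $z_0$ fails to be held by $D$ with probability at most $C\exp(-c(z_0L)^{1/22})$.*

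**Proof:** We may assume that $z_0L$ is large. If $z_0\ge L^{1/10}$, then $z_0L\le z_0^{11}$, and Lemma 2 applies.

Otherwise $L$ is large. Replace $D$ by an internally tangent disc of radius $L^3$ in which $p_0$ has the same depth. By Lemma 2, all pixels of depth at least $L^{1/10}$ are held, except with probability $C\exp(-cL^{1/20})$. This is small enough because $z_0L\le L^{11/10}$.

Suppose that they are all held and $p_0$ is not. By Lemma 4(a), some stable set has a contact point in $\mathcal K(p_0)$, and its depth lies in $[z_0,L^{1/10})$. Group these pixels according to $2^kz_0\le z(p)<2^{k+1}z_0$. By Lemma 4(c), the sum of $1/m_p$ over each group is at most $C$. Lemma 5 therefore bounds the probability by $C\sum_{k\ge0}\exp(-c(2^kz_0L)^{1/3})$. $\square$

Note that the bound is uniform in the position of the disc, and hence in the direction of its boundary near $p_0$.

### 3.3 Gaussian Weights

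To obtain the best dependence on $q$, we take

$$
\omega(t)=e^{-10t^2}\ \text{ on }[1,R],\qquad R\ge\sqrt N.\tag{9}
$$

This satisfies (2) with $s=4$. Constants in this subsection are absolute. Splitting into the shells $t+k+\frac12<|e|\le t+k+\frac32$, we find for $1\le t\le R$ that

$$
\sum_{i\ge1}\ \sum_{|e|>it+1/2}\omega(|e|)\le\omega(t)\sum_{k\ge0}(k+1)(2t+2k+4)^2\exp(-10(2k+1)t)<\omega(t).\tag{10}
$$

**Lemma 6** *Assume (9). Let $\epsilon=1/100$, $p\in\mathcal K(p_0)$, $\zeta=\min(z,\epsilon)$ and $a=\sqrt{\rho\zeta}/8$. Except with probability $3\exp(-q\sqrt\rho\,\zeta^{3/2}/128)$, no set $U$ stable in $D$ satisfies*

$$
p\notin U,\qquad p+v\in U\ \text{ for all } v\in\mathbb Z^2 \text{ with } |v|\le4a,\ v\cdot\nu<-3\epsilon.\tag{11}
$$

**Proof:** Call $v\cdot\tau$ the abscissa and $v\cdot\nu$ the height of the pixel $p+v$. Let $B$ be the set of pixels with abscissa in $[-a,a]$ and height in $[-7\epsilon,\zeta/4]$. The abscissas of distinct pixels of $B$ differ by at least $0.9$.

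Write $n(a,\zeta/4)=2k+1$. By Lemma 3, the stated probability is at least $2r^{k/2}$. We may thus assume $k\ge1$. Then $a\ge0.9$, and $B\subset D$ by Lemma 4(b).

Order the $k$ lattice vectors of $M(a,\zeta/4)$ with positive abscissa by slope, as $e_1,\dots,e_k$. Except with probability $2r^{k/2}$, there are $i\le(k+1)/2\le j$ such that $p-e_i$ and $p+e_j$ are clean. Then $p$ lies on or below the segment joining them.

Assume this, and suppose that a stable $U$ satisfies (11). Call two pixels of $U\cap B$ a *bad pair* if some pixel of $B\setminus U$ lies on or vertically below the segment joining them. We have just found one. Let $p_-,p_+$ be a bad pair with the least difference of abscissas, and let $p'$ be a pixel of $B\setminus U$ farthest below its segment.

Suppose that $p'$ is strictly below, with abscissa at least as close to that of $p_-$ as to that of $p_+$, say. By (11), its height is at least $-3\epsilon$. So $2p'-p_-$ lies in $B$. It is farther below the segment than $p'$, and hence belongs to $U$. Together with $p_-$ it forms a narrower bad pair, which is impossible.

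Thus all pixels of $B$ strictly below the segment are in $U$. By minimality, the nonempty set $I$ of pixels interior to the segment is disjoint from $U$. Let $e_0$ be the primitive vector along the segment, so that $|e_0|\le R$. In (6), the vectors $\pm e_0$ contribute $-2\omega(|e_0|)$.

Let $p''\in I$ be $i$ steps from the nearer end. We claim that every other pair $\pm e$ with $|e|\le i|e_0|+\frac12$ contributes at most zero at $p''$. If $e$ is parallel to $e_0$, both pixels $p''\pm e$ lie in $U\cup I$, and the claim holds. Otherwise one of them, $w$, lies strictly below the line through $p_\pm$. Suppose that $w\notin U$. Since $|w-p|\le2a+1\le4a$, the height of $w$ is at least $-3\epsilon$. There are two possibilities.

- The abscissa of $w$ is between those of $p_\pm$. Then $w\in B$, and so $w\in U$.
- The abscissa of $w$ lies beyond that of one end. It does so by at most $i|e_0\cdot\nu|+\frac12\le0.54$. The line has slope at most $5\epsilon$ in absolute value, so the height of $w$ is at most $3\epsilon$. Then $w$ is at a positive distance less than $1$ from that end.

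Both are impossible, which proves the claim. Each value of $i$ occurs at most twice, so (10) gives $P(U\cup I)<P(U)$. This contradicts stability. $\square$

**Proposition 3** *Assume (9), and let $\rho$ exceed an absolute constant. A pixel $p_0$ of depth $z_0$ fails to be held by $D$ with probability at most*

$$
3\exp\big(-cq\sqrt\rho\,z_0^{3/2}\big)+C\rho^4\exp(-cq\sqrt\rho).
$$

**Proof:** By Lemma 2, all pixels of depth at least $\rho/4$ are held, except with probability $C\rho^4\exp(-cq\sqrt\rho)$. If they are, and a pixel $p_1$ of depth at least $\epsilon$ is not held, then some stable set has a contact point $p\in\mathcal K(p_1)$. Condition (8) implies (11), since $2(4a)^2/\rho\le\epsilon/2$.

Apply Lemma 6 to the at most $C\rho^4$ pairs $(p_1,p)$. It follows that all pixels of depth at least $\epsilon$ are held, except with probability $C\rho^4\exp(-cq\sqrt\rho)$.

Assume this, and let $z_0<\epsilon$. At $p=p_0$ the normal $\nu$ is radial. For $v$ as in (11),

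$$
|p_0+v-o|^2\le\rho^2-3\rho\epsilon+\rho\epsilon/4\le(\rho-\epsilon)^2.
$$

Hence any stable set that misses $p_0$ satisfies (11). One more application of Lemma 6 completes the proof. $\square$

## 4 Error of the New Functional

Let $\Delta_p$ be the maximum of $|u_p-x_p|$ over all minimizers. Since $\Delta_p\le1$, we have $\mathcal E(f)\le\mathbb E\sum_p\Delta_p$. The next lemma converts the results of Section 3 into a bound on this sum.

**Lemma 7** *Let $1\le\kappa\le\rho_1$, and put*

$$
h(\rho)=\kappa\big(R^{-1}+\rho^{-1/3}\big),\qquad\Psi(t)=C_1\exp(-c_1t^{1/22}).
$$

*Suppose that, in every disc of radius $\rho\in[\rho_1,N/10]$, a pixel of depth $z$ fails to be held with probability at most $\Psi(z/h(\rho))+N^{-2}$. Then every $f\in\mathcal C(A)$ satisfies*

$$
\mathbb E\sum_p\Delta_p\le C\big(Nh(N)+\rho_1^2\big),\qquad C=C(A,C_1,c_1).
$$

**Proof:** Condition on $\theta$ and work in pixel units, with $f_N(v)=f((v+\theta)/N)$. Off the edges, $|\nabla f_N|\le A/N$ and $\|\nabla^2f_N\|\le H:=A/N^2$.

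For a pixel $p$, write its distances to the edges and to the junctions as $10Ad$ and $10A\sigma$. Almost surely, $0<d\le\sigma\le N/10$. Averaging over $\theta$ turns a sum over pixels into an integral. Each arc is a union of boundedly many graphs of slope at most one, so

$$
\mathbb E\,\#\{p:d\le t,\ \sigma\le t'\}\le Ctt'.\tag{12}
$$

In particular, the pixels with $\sigma<\rho_1$ contribute at most $C\rho_1^2$. We assume from now on that $\sigma\ge\rho_1$.

We use $\mathbb E\Delta_p=\int_0^1\mathbb P(\Delta_p>\delta)\,d\delta$ and split the integral at $\delta_1=2A\max(d,\rho_1)/N$. The terms $N^{-2}$ contribute $O(1)$ in total and are omitted.

*Large errors.* For every $\rho\in[d,\sigma]$, some disc of radius $\rho$ misses the edges and contains $p$ at depth at least $d$. If $\rho\le10Ad$, take the disc centered at $p$. Otherwise the nearest edge point is at distance at least $9A\sigma$ from the junctions, and Definition 1(b) supplies a tangent disc.

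On this disc, $f_N$ varies by at most $2A\rho/N$. For $\delta\ge\delta_1$, take $\rho=\min(\sigma,N\delta/(2A))$. Lemma 1 gives

$$
\mathbb P(\Delta_p>\delta)\le\Psi\big(d/h(\sigma)\big)+\Psi\big(d/h(N\delta/(2A))\big).
$$

By (12), for any $b>0$, the sum of $\Psi(d/b)$ over the pixels with $\sigma\le t'$ has mean at most $Ct'b$. Splitting $\sigma$ into dyadic ranges, we bound the total contribution of the large errors by

$$
C\sum_{k\ge0}2^{-k}N\,h(2^{-k}N)+CN\int_0^1h(N\delta)\,d\delta\le CNh(N).
$$

*Small errors.* A pixel with $d<\rho_1$ contributes at most $\delta_1\le C\rho_1/N$. By (12), these pixels contribute at most $C\rho_1^2$ in total.

Let $d\ge\rho_1$. Write $\nabla f_N(p)=G\mathbf n$ with $G\ge0$ and $|\mathbf n|=1$, and put

$$
\rho=\max\big(\rho_1,\min(d,G/H)\big),\qquad\psi(z)=Gz+Hz^2+2H\rho_1^2.
$$

For $0<z\le\rho$, consider the disc of radius $\rho$ with center $p+(\rho-z)\mathbf n$. It misses the edges and contains $p$ at depth $z$. A point $p+v$ in it satisfies

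$$
v\cdot\mathbf n\ge-z,\qquad |v|^2\le2\rho\,(v\cdot\mathbf n+z)+z^2.
$$

If $\rho\le G/H$, Taylor's formula gives $f_N(p+v)-f_N(p)\ge-Gz-Hz^2/2$. Otherwise $\rho=\rho_1$, and this difference is at least $-Gz-2H\rho_1^2$. In both cases $f_N\ge f_N(p)-\psi(z)$ on the disc. Likewise, $f_N\le f_N(p)+\psi(z)$ on its reflection through $p$.

For $\rho\le z\le d$, both inequalities hold on the disc of radius $z$ centered at $p$. Therefore

$$
\mathbb P(\Delta_p>\psi(z))\le2\Psi(z/h(\rho))\quad(0<z\le d),\qquad
\mathbb P(\Delta_p>\psi(d))\le\Psi(d/h(d)).
$$

It follows that

$$
\int_0^{\delta_1}\mathbb P(\Delta_p>\delta)\,d\delta\le C\big(Gh(\rho)+Hh(\rho)^2+H\rho_1^2\big)+\frac{2Ad}N\Psi\big(d/h(d)\big).
$$

Here $h(\rho)\le2\rho_1$, and

$$
Gh(\rho)\le Gh(d)+\kappa G^{2/3}H^{1/3}\le Ch(d)/N.
$$

So the integral is at most $C(h(d)/N+\rho_1^2/N^2)$. By (12), $\mathbb E\sum_ph(d)\le CN^2h(N)$, which completes the proof. $\square$

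We can now prove the main results.

**Theorem 1** *Let $\varphi(t)=|t|$, $1\le R\le N/10$ and $r\in(0,1)$, and let $\omega$ satisfy (2). For every $f\in\mathcal C(A)$ sampled as in (3),*

$$
\mathcal E(f)\le\mathbb E\sum_p\Delta_p\le C\Big(\frac NR+N^{2/3}\Big),
$$

*where $C$ depends only on $r$, $s$ and $A$.*

**Proof:** By Proposition 2, Lemma 7 applies with $\kappa=\rho_1=1$. $\square$

**Theorem 2** *Let $\varphi(t)=|t|$, let $\omega$ and $R$ be as in (9), and let $1/2\le r\le1-N^{-1/6}$. For every $f\in\mathcal C(A)$ sampled as in (3),*

$$
\mathcal E(f)\le\mathbb E\sum_p\Delta_p\le C\Big(\frac N{1-r}\Big)^{2/3},
$$

*where $C$ depends only on $A$.*

**Proof:** Take $\kappa=q^{-2/3}$ and $\rho_1=q^{-2}\log^3N$. For $\rho_1\le\rho\le N/10$, the second term in Proposition 3 is at most $N^{-2}$. The first term equals $3\exp(-c(z_0\rho^{1/3}/\kappa)^{3/2})$. Hence Lemma 7 applies with absolute constants $C_1,c_1$. We have $Nh(N)\le2\kappa N^{2/3}$, and $\rho_1^2\le\kappa N^{5/9}\log^6N$ because $q\ge N^{-1/6}$. $\square$

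We remark that a minimizer can be computed by graph cuts [9, 14], with a number of arithmetic operations polynomial in $N$. Also, $\sqrt{\alpha+t^2}$ tends uniformly to $|t|$ as $\alpha\to0$. So both theorems cover every limit point of the minimizers for this smooth potential.

## 5 Optimality of the Error Bounds

The following lower bound applies to all restoration methods. Its proof is the standard hypercube construction [17], with (5) used to control the number of pixels in a thin region.

**Theorem 3** *There is an absolute constant $A_0$ with the following property. Let $A\ge A_0$ and $0<r\le1-N^{-1/6}$. Every estimate $\hat{\mathbf u}$ computed from $\mathbf y$ and $\theta$ satisfies*

$$
\sup_{f\in\mathcal C(A)}\mathbb E\sum_p|\hat u_p-x_p|^2\ge c\Big(\frac N{1-r}\Big)^{2/3}.
$$

*The constant $c$ is absolute for $r\ge1/2$, and depends only on $r$ otherwise.*

**Proof: ** Put $a=(N/q)^{1/3}$ and $b=a^2/N$, so that $ab=1/q$ and $b\le1$. Fix a nonzero smooth function $\chi$ with support in $(-1,1)$ and $0\le\chi\le1$. In pixel units, place at least $cN/a$ disjoint outward bumps of profile $b\chi(\cdot/a)$ along $N\Sigma$. Add each bump to the domain of $f_*$ independently with probability $1/2$.

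In the unit square, the bumps have curvature $O(Nb/a^2)=O(1)$, and their heights and slopes tend to zero. Hence all these images belong to $\mathcal C(A_0)$ for an absolute $A_0$.

By (5), $n(a,1/(9a))=1$ for the normal $\nu_*$. Lemma 3 then shows that a bump contains at most $C/q$ pixels, for every $\theta$. Its expected number of pixels is its area, which is at least $c/q$.

Given $\theta$, all pixels of a bump are noisy with probability at least $r^{C/q}$. In that case the data are independent of whether the bump was added. Each of its pixels then has expected squared error at least $1/4$. The total is at least

$$
c\,\frac Na\cdot\frac1q\cdot r^{C/q}=c\,r^{C/q}(N/q)^{2/3}.
$$

For $r\ge1/2$ we have $r^{1/q}\ge1/4$. $\square$

**Corollary 1** *Fix $A\ge A_0$, $r\in(0,1)$ and $s>3$. Under the assumptions of Theorem 1,*

$$
c\Big(\frac1{NR}+N^{-4/3}\Big)\le\sup_{f\in\mathcal C(A)}\frac{\mathcal E(f)}{N^2}\le C\Big(\frac1{NR}+N^{-4/3}\Big).
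$$

*If $R\ge N^{1/3}$, then any choice of minimizer of $\mathcal F$ is minimax optimal up to a constant factor. Under the assumptions of Theorem 2, that factor does not depend on the noise level.*

**Proof:** The upper bounds are Theorems 1 and 2. The lower bound follows from Proposition 1(c) when $R\le N^{1/3}$, and from Theorem 3 when $R\ge N^{1/3}$. Theorem 3 also gives the optimality statements. $\square$

## 6 Conclusions

We have determined the order of the error of the two-phase method with potential $|t|$ on cartoon images, for point samples at a random offset, exact noise detection and periodic boundary conditions. A fixed window, or a fixed smooth convex potential, cannot guarantee a mean square error of smaller order than $N^{-1}$ for all minimizers. With the potential $|t|$ and weights satisfying (2), the error decreases in inverse proportion to the window radius until the radius reaches $N^{1/3}$. From then on, no method is better by more than a constant factor in the worst case.

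The results are asymptotic. We have not optimized the constants or tested the functional numerically. The optimal dependence on the noise level is proved only for the Gaussian weight (9), whose very small values call for high-precision arithmetic. It remains open whether a weight such as $t^{-4}$ has the same property.
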